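# Identification and Inference for Structural Functions in Random Coefficient Triangular Models without a Control Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Control function methods need a first stage that is monotone in a scalar unobservable. This paper drops that requirement. The first stage is a polynomial in the instrument with bounded random coefficients, the leading one bounded away from zero. Individual response functions lie in a given closed linear space, are locally uniformly bounded, and are analytic (entire if the first stage is nonlinear). Their joint distribution with the first stage coefficients is otherwise unrestricted. For an instrument with infinitely many values, in however short an interval, I give an algebraic condition on the space that is necessary and sufficient for identification of the average structural function. A companion condition identifies the distribution and quantile structural functions. Both hold, with no parametric form for the outcome, when the first stage describes the logarithm of the treatment and responses are also analytic at zero treatment. When they fail and the first stage is linear, identification is restored if the support of its two coefficients has empty interior and connected complement. Given known bounds, I construct confidence sets that are valid in finite samples. With a linear first stage, finitely many outcome coefficients and a rank condition that discrete instruments can meet, every average effect that passes the algebraic test has an interval of length $O(n^{-1/2})$ when the first stage is a smooth quantile regression model.

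## 1. Introduction

The control function approach of Imbens and Newey (2009) allows any number of unobservables in the outcome equation. Chernozhukov, Fernández-Val, Newey, Stouli and Vella (2017), henceforth CFNSV, make it practical by trading the large support condition for semiparametric restrictions. Related results are in Florens et al. (2008), Masten and Torgovitsky (2016) and Newey and Stouli (2021, 2025). To construct the control function from an instrument, these papers take the treatment to be monotone in a single unobservable, as do D'Haultfœuille and Février (2015) and Torgovitsky (2015). Two people who choose the same treatment at one value of the instrument must then choose the same treatment at every value.

What is known without this restriction is mostly negative. A control function generally ceases to exist (Kasy, 2011). Monotonicity in the instrument is not a substitute (Hoderlein, Holzmann, Kasy and Meister, 2017). The closest earlier work is by Hoderlein, Holzmann and Meister (2017) and Masten (2018), who take both equations to be linear with random coefficients. There the distribution of the outcome slope is identified, but the joint distribution of the coefficients is not, and the first of these papers shows that counterfactual outcomes are not identified either. Positive results assume finitely many types (Fox and Gandhi, 2009), consider a binary treatment (Gautier and Hoderlein, 2011), restrict the copula of the unobservables (Chernozhukov, Fernández-Val, Han and Wüthrich, 2026), or change the target to a compliance-weighted effect (Chernozhukov, Fernández-Val, Newey and Quintas-Martinez, 2026).

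This paper shows that multidimensional first stage heterogeneity does not by itself prevent identification. The linear model fails because its space of response functions contains both $f(x)=1$ and $xf(x)$. Polynomial relations of this kind turn out to be the only obstruction in a large class of models. Throughout, the first stage is a polynomial in the instrument with bounded random coefficients and a leading coefficient bounded away from zero. Responses are analytic with locally uniform bounds, and entire if the first stage is nonlinear.

There are three contributions. First, for an instrument with infinite support, Theorem 1 determines exactly which linear functionals of the average structural function are identified. It gives a sufficient condition for the distribution and quantile structural functions, which is also necessary for finite dimensional spaces and for algebras of responses. One consequence is nonparametric identification of all three functions when the first stage describes the log of the treatment and responses are also analytic at zero. One instrument with small support then suffices, with any finite number of unobservables in the first stage, infinitely many in the outcome equation, and no monotonicity.

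Second, Theorem 2 covers linear first stages when the algebraic condition fails. Identification holds if the support of the first stage coefficients has no interior and encloses no region. A closed loop in that support can destroy it. In particular, the lines in the quantile regression first stage of CFNSV may cross.

Third, Theorems 3 and 4 provide inference that is valid in finite samples, given known bounds. Suppose the first stage is linear, the outcome has finitely many random coefficients, and a rank condition holds. At a smooth quantile regression first stage, the intervals have root-$n$ length for every functional that passes the test of Theorem 1. Their validity does not rely on a control function, so for these functionals that assumption can be dropped at no cost in rate. I also characterize the functionals for which the best attainable length is of order $n^{-1/4}$.

Several ideas come from earlier work. Lemma 1 is a form of the Helgason–Ludwig moment conditions for the Radon transform (Helgason, 1999), and integration over the instrument is familiar from Lewbel (2007). Beran and Hall (1992) and Gaillac and Gautier (2021) use moments and analytic continuation in exogenous random coefficient models. Complex directions appear in tomography (Arbuzov, Bukhgeim and Kazantsev, 1998). Lemma 4 is a quantitative version of the fact that comonotonicity can be read off the distribution of a sum (Cheung, 2010). Lemma 5 is in the spirit of Neyman orthogonality. The inference method follows Donoho (1988) and Beran and Millar (1994), and the lower bound uses a two-point argument as in Low (1997).

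The results have limits. Identification depends on the scale in which the first stage is polynomial and, when the support is small, on analytic continuation. Outside the setting of Theorem 4 I prove consistency but no rate. The bounds exclude Gaussian coefficients, and the distribution regression first stage of CFNSV is in general not covered.

Section 2 presents the model and the identification results. Section 3 describes estimation and inference, and Section 4 gives rates. Section 5 applies the results to Engel curve specifications. Proofs are in the Appendix.

## 2. Modelling Framework

### 2.1. The Random Coefficient Model

Let $Y$ be an outcome, $X$ a scalar treatment and $Z$ a scalar instrument, with

$$
Y=g(X,\varepsilon),\qquad X=X(Z),\qquad X(z):=\eta_0+\eta_1z+\dots+\eta_mz^m,\qquad m\ge1 .
$$

The disturbance $\varepsilon$ has arbitrary dimension. Covariates and further instruments can be held fixed. Write $\gamma:=g(\cdot,\varepsilon)$ for the individual response function. A *structure* is a joint law $P$ of $(\eta,\gamma)$. The average, distribution and quantile structural functions (ASF, DSF and QSF) are

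$$
\mu(x)=E_P[\gamma(x)],\qquad G(y,x)=P(\gamma(x)\le y),\qquad Q(\tau,x)=\inf\{y:G(y,x)\ge\tau\}.
$$

Fix a connected open set $D\subset\mathbb C$ containing $\mathbb R$. Let $\mathcal O$ be the real vector space of functions that are holomorphic on $D$ and real on $\mathbb R$, with the topology of locally uniform convergence. The outcome model is a closed linear subspace $\mathcal G\neq\{0\}$ of $\mathcal O$. If $\mathcal G$ has a finite basis $p$, this is the heterogeneous coefficients model $Y=p(X)'\varepsilon$.

**Assumption 1** [Model].

(a) $(\eta,\gamma)$ is independent of $Z$. The support of $Z$ is normalized to lie in $[0,1]$ and to contain both endpoints.

(b) For some $B\ge1$, $|\eta|\le B$ and $|\eta_m|\ge1/B$ a.s.

(c) $\gamma\in\mathcal G$ a.s., and for each compact $K\subset D$ there is a constant $B_K$ with $\sup_K|\gamma|\le B_K$ a.s.

(d) Either $m=1$ or $D=\mathbb C$.

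The lower bound in (b) is a relevance condition. It allows $\eta_m$ to take both signs. A parameter is *identified at* $P$ if it takes the same value at every structure that satisfies Assumption 1, possibly with other bounds, and generates the same law of $(Y,X,Z)$ as $P$.

The quantile regression baseline of CFNSV has $m=1$ and $\eta=\pi(V)$, with $V$ scalar and $v\mapsto\pi_0(v)+\pi_1(v)z$ increasing. Here $\eta$ may have a density on $\mathbb R^{m+1}$.

### 2.2. Identification with Unrestricted Heterogeneity

For a linear space of functions $\mathcal F$, define

$$
L(\mathcal F):=\Big\{f\in\mathcal F:\ x^df(x)+\sum_{l<d}x^lf_l(x)\equiv0\ \text{ for some } d\ge1 \text{ and } f_0,\dots,f_{d-1}\in\mathcal F\Big\}.
$$

This is a linear space, since two relations can be given the same degree by multiplying one by a power of $x$. It equals $\{0\}$ exactly when the spaces $\mathcal F,x\mathcal F,x^2\mathcal F,\dots$ are linearly independent. Let $\mathcal G_k$ be the closed linear span of all products of $k$ elements of $\mathcal G$.

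**Theorem 1** [Identification Criterion]. *Suppose that Assumption 1 holds and $Z$ has infinite support.*

*(a) Let $\theta$ be a continuous linear functional on $\mathcal G$. Then $\theta(\mu)$ is identified at every structure if and only if $\theta$ vanishes on $L(\mathcal G)$. In particular, the ASF is identified at every structure if and only if $L(\mathcal G)=\{0\}$.*

*(b) The DSF and QSF are identified at every structure if $L(\mathcal G_k)=\{0\}$ for all $k\ge1$. This condition is also necessary when $\mathcal G$ is finite dimensional or closed under multiplication.*

*(c) Suppose that $\mathcal G$ has a finite basis $p$ and $\gamma=p'\varepsilon$. If the condition in (a) or (b) fails, the corresponding parameter is unidentified at every structure whose law of $(\eta,\varepsilon)$ dominates a positive multiple of Lebesgue measure on some open ball.*

To see why polynomial relations matter, take $m=1$. Analyticity extends the law of $(Y,X)$ given $Z=z$ to all real $z$. An individual reaches treatment $x$ when $z=(x-\eta_0)/\eta_1$. Integrating against $z^l\,dz$ therefore reveals

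$$
E_P\Big[\gamma(x)\Big(\frac{x-\eta_0}{\eta_1}\Big)^l\frac1{|\eta_1|}\Big],\qquad l=0,1,2,\dots
$$

This is a polynomial in $x$ with coefficients in $\mathcal G$. If $L(\mathcal G)=\{0\}$, its coefficients are unique. The top coefficient is an ASF weighted by $\eta_1^{-l}|\eta_1|^{-1}$, and linear combinations over $l$ remove the weight.

The criterion can hold in infinite dimensional spaces.

**Corollary 1** [Logarithmic First Stage]. *Let $S=e^X$ be the treatment, so that*

$$
Y=h(S,\varepsilon),\qquad \log S=\eta_0+\eta_1Z+\dots+\eta_mZ^m .
$$

*Suppose that Assumption 1(a)–(b) holds and $Z$ has infinite support. Let $N\subset\mathbb C$ be an open neighborhood of $[0,\infty)$, with $N=\mathbb C$ if $m\ge2$. Suppose that $h(\cdot,\varepsilon)$ extends holomorphically to $N\setminus\{0\}$, with a nonrandom bound on each compact subset. Within this model the ASF, DSF and QSF are identified at every treatment level $s>0$.*

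The corollary covers all responses that are polynomial in the level of the treatment. With $m=1$ and $Z$ in logs, the first stage has a random level and a random elasticity.

Identification does not pass through the law of $\eta$, which the distribution of $(X,Z)$ need not determine. For $U$ uniform on $[0,2\pi]$, the first stages $(1+z^2)\cos U+3z^2$ and $(1-z^2)\cos U+2z\sin U+3z^2$ have the same distribution at each $z$. Only the first preserves ranks.

The negative side of Theorem 1 is equally explicit. If $\mathcal G$ contains $1$ and $x$, then $1\in L(\mathcal G)$, and no level $\mu(x)$ is identified throughout the model. If $\mathcal G$ consists of the polynomials of degree at most $J$, then $L(\mathcal G)$ consists of those of degree at most $J-1$, so only the mean of the top coefficient is identified. The case $m=J=1$ agrees with Hoderlein, Holzmann and Meister (2017). If $\mathcal G=\mathcal O$, then $L(\mathcal G)=\mathcal G$. Hence the requirement in Corollary 1 that $N$ contain zero cannot be dropped.

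*Remark 1.* With $m=1$, analyticity serves only to replace large support. If $Z$ has support $\mathbb R$, Theorem 1 holds for any closed subspace $\mathcal G$ of $C(\mathbb R)$, with $\gamma$ confined to a compact subset of $\mathcal G$. In that case (A.1) below holds directly for all real $z$, and the rest of the proof is unchanged. For linear splines with fixed knots, $L(\mathcal G)$ consists of the constants, so all average treatment effects are identified.

### 2.3. Identification with Thin First Stage Support

When the algebraic condition fails, the first stage must be restricted. A restriction much weaker than monotonicity is enough.

**Theorem 2** [Supports without Loops]. *Suppose that Assumption 1 holds with $m=1$ and $Z$ has infinite support.*

*(a) If the support of $\eta$ under $P$ has empty interior and connected complement in $\mathbb R^2$, then the ASF, DSF and QSF are identified at $P$. This holds for every $\mathcal G$, including $\mathcal G=\mathcal O$.*

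*(b) Suppose that $\mathcal G$ contains $1$ and $x$. Consider the law under which $\eta$ is uniform on a simple closed piecewise $C^1$ curve and, independently, $\gamma(x)=\varepsilon_0+\varepsilon_1x$ with $(\varepsilon_0,\varepsilon_1)$ uniform on a disc. If $P$ dominates a positive multiple of such a law, then $\mu(x)$ is not identified at $P$ for any $x$.*

Part (a) covers $\eta=\pi(V)$ for any continuous one-to-one curve $\pi:[0,1]\to\mathbb R^2$. It also covers finitely many latent classes, each with its own slope and an arbitrary bounded distribution of intercepts. In both cases $F_X(X\mid Z)$ generally fails to be a control function. The hypothesis concerns the law of $\eta$, which is identified when $m=1$, and it is not imposed on competing structures.

The proof evaluates the reduced form at imaginary values of the instrument. There the treatment $\eta_0+it\eta_1$ reveals both first stage coefficients.

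## 3. Estimation and Inference Methods

Let $\{(Y_i,X_i,Z_i)\}_{i=1}^n$ be an i.i.d. sample. Fix $B$ and a compact set $\mathcal K\subset\mathcal G$. Let $\mathcal P$ be the set of all laws on

$$
\Theta:=\{\eta:|\eta|\le B,\ |\eta_m|\ge1/B\}\times\mathcal K ,
$$

with the topology of weak convergence. Choose a bounded open box in $\mathbb R^3$ that contains $(\gamma(X(z)),X(z),z)$ for all $(\eta,\gamma)\in\Theta$ and $z\in[0,1]$. Let $\|\cdot\|$ be the $L^2$ norm under the uniform probability on this box.

For $\widetilde P\in\mathcal P$, put $F_{\widetilde P}(y,x\mid z):=\widetilde P(\gamma(X(z))\le y,\ X(z)\le x)$ and

$$
T_n(\widetilde P):=\Big\|\frac1n\sum_{i=1}^n\big\{1(Y_i\le y,X_i\le x)-F_{\widetilde P}(y,x\mid Z_i)\big\}1(Z_i\le z)\Big\| .
$$

This criterion is convex and continuous on the compact set $\mathcal P$. Let $\widehat P$ be a minimizer, and define

$$
\mathcal P_n:=\{\widetilde P\in\mathcal P:T_n(\widetilde P)\le\kappa/\sqrt n\},\qquad \kappa:=\tfrac12+\sqrt{\tfrac12\log(1/\alpha)} .
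$$

The confidence set for a parameter is its range over $\mathcal P_n$. For values of the ASF and DSF, the endpoints optimize a linear function of $\widetilde P$ under one convex quadratic constraint. No control function is estimated.

**Theorem 3** [Coverage and Consistency]. *Suppose that Assumption 1 holds and $P\in\mathcal P$.*

*(a) For every $n$, $\Pr(P\in\mathcal P_n)\ge1-\alpha$.*

*(b) Let $\Lambda$ be a continuous map from $\mathcal P$ to a metric space. If $\Lambda$ is identified at $P$, then*

$$
\sup_{\widetilde P\in\mathcal P_n\cup\{\widehat P\}}\operatorname{dist}\big(\Lambda(\widetilde P),\Lambda(P)\big)\to0\quad\text{in probability.}
$$

Coverage is simultaneous over all structural functions and does not require identification. Part (b) applies to the ASF in the supremum norm over a compact interval. It also applies to the QSF in the metric $\sup_x\int_0^1|\widetilde Q(\tau,x)-Q(\tau,x)|\,d\tau$, with $x$ in a compact interval. This integral equals the $L^1$ distance between the two DSFs.

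## 4. Asymptotic Theory

This section asks what the robustness of $\mathcal P_n$ costs when the first stage of CFNSV is correct or nearly so. The instrument may now be discrete.

**Assumption 2** [Quantile Regression Benchmark].

(a) $m=1$, $\mathcal G$ has a finite basis $p$, and $\mathcal K=\{p'\varepsilon:|\varepsilon|\le B\}$.

(b) The curve $\pi:[0,1]\to\mathbb R^2$ is $C^\infty$, and $q(v,z):=\pi_0(v)+\pi_1(v)z$ satisfies $\partial_vq>0$ on $[0,1]^2$.

(c) $Z$ has at least three support points. For a basis $b$ of $\mathcal G+x\mathcal G$, the matrix $\Sigma(v):=E[b(q(v,Z))b(q(v,Z))']$ is nonsingular for every $v\in[0,1]$.

The curve is used only in the analysis and need not be known. Provided $\pi_1$ has no zeros, (c) holds whenever $Z$ has infinite support. For $p=(1,x)'$, three support points suffice. If $p$ consists of $J\ge2$ distinct real exponentials, $2J$ points suffice, because a nonzero element of $\mathcal G+x\mathcal G$ then has at most $2J-1$ real zeros. For comparison, $J$ points are needed when a control function is assumed (Masten and Torgovitsky, 2016; Newey and Stouli, 2025).

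Let $\mathcal C:=\pi([0,1])$, and measure the departure from the benchmark by

$$
\sigma^2(P):=E_P[\operatorname{dist}(\eta,\mathcal C)^2].
$$

Define $L_1(\mathcal G):=\{f\in\mathcal G:xf\in\mathcal G\}$, which is a subspace of $L(\mathcal G)$. For a linear functional $\theta$ on $\mathcal G$, let

$$
W_n:=\sup_{\widetilde P\in\mathcal P_n\cup\{\widehat P\}}|\theta(\mu_{\widetilde P})-\theta(\mu_P)| .
$$

The estimation error is at most $W_n$, and the confidence interval has length at most $2W_n$.

**Theorem 4** [Rates]. *Suppose that Assumptions 1 and 2 hold. There is a constant $C$, independent of $n$ and $P\in\mathcal P$, for which (a) and (b) hold.*

*(a) If $\theta$ vanishes on $L_1(\mathcal G)$, then $E_PW_n\le C\{n^{-1/2}+\sigma^2(P)\}$.*

*(b) For any $\theta$, $E_PW_n\le C\{n^{-1/4}+\sigma(P)\}$.*

*(c) Suppose that $\theta$ does not vanish on $L_1(\mathcal G)$. Let $\eta=\pi(V)$ under $P\in\mathcal P$. Suppose that $(V,\varepsilon)$ has a positive smooth density on some nonempty open set on which $(\pi(v),p'\varepsilon)$ is interior to $\Theta$. Then there is $c>0$ such that, for all large $n$, every interval for $\theta(\mu)$ with coverage at least $1-\alpha>1/2$ over $\mathcal P$ has expected length at least $cn^{-1/4}$ at $P$.*

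Since $L_1(\mathcal G)\subset L(\mathcal G)$, part (a) covers every functional that passes the test of Theorem 1. The root-$n$ rate survives a second dimension of first stage heterogeneity of size up to $n^{-1/4}$. The proof constructs weights whose bias is quadratic in the distance from $\eta$ to the curve, and then bounds that bias by an observable moment.

## 5. Illustration: Engel Curves

In the application of CFNSV, $Y$ is a budget share, $X$ is log total expenditure and $Z$ is log earnings. Let each household have its own level and earnings elasticity of total expenditure, so that $m=1$, and let these depend arbitrarily on its tastes. Under Assumption 1, Theorems 1 and 4 classify standard Engel curves as follows.

| Specification | $\mathcal G$ | Identified at every structure, with infinite support | Instrument values sufficient for Theorem 4(a) |
|---|---|---|---|
| Working–Leser | $\operatorname{span}\{1,x\}$ | Mean slope, but not the level of the ASF | 3, for the slope |
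| Quadratic in logs | $\operatorname{span}\{1,x,x^2\}$ | Mean curvature, but not the slope or level | 4, for the curvature |
| Linear expenditure system | $\operatorname{span}\{e^{-x},1\}$ | ASF, DSF, QSF | 4, for the ASF |
| Quadratic expenditure system | $\operatorname{span}\{e^{-x},1,e^x\}$ | ASF, DSF, QSF | 6, for the ASF |
| Spending analytic in total expenditure on $[0,\infty)$ | As in Corollary 1 | ASF, DSF, QSF | Not covered |

Thus specifications that are polynomial in logs rely on a restriction on first stage heterogeneity, such as the one in Theorem 2. Specifications that are polynomial in levels do not.

## Appendix A. Identification

### A.1. Preliminaries

I use Mergelyan's theorem (Rudin, 1987, Theorem 20.5): *if $K\subset\mathbb C$ is compact with connected complement, then every function that is continuous on $K$ and holomorphic in its interior is a uniform limit of polynomials on $K$.* Only the special cases due to Runge and Lavrentiev are needed.

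Let $P$ and $\widetilde P$ generate the same observable law, and let $Z$ have infinite support. Put $M:=P-\widetilde P$ and take bounds that are valid for both structures. By Montel's theorem, $M$ is carried by a compact set of pairs $(\eta,\gamma)$.

The set $\{z\in\mathbb C:X(z)\in D\text{ for all }|\eta|\le B\}$ is open. Let $\Omega$ be its component containing $\mathbb R$, so that $\Omega=\mathbb C$ if $D=\mathbb C$. For every polynomial $F$ and integer $k\ge0$,

$$
\int F(X(z))\,\gamma(X(z))^k\,dM=0\qquad\text{for all }z\in\Omega. \tag{A.1}
$$

Indeed, the left side is holomorphic on $\Omega$. By independence it vanishes for almost every $z$ under the law of $Z$, and hence on the support of $Z$ by continuity. That support has an accumulation point, so the identity theorem applies.

**Lemma 1.** *For every $k\ge1$, the function $\int\gamma^k\,dM$ belongs to the closure of $L(\mathcal G_k)$.*

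*Proof.* Put $w(\eta)=1/|\eta_1|$ if $m=1$ and $w(\eta)=1/\eta_m$ otherwise. Steps 1 and 2 show that for each $l\ge0$ there are continuous real functions $a_{jl}$, with $a_{ll}(\eta)=\eta_m^{-l}w(\eta)$, such that

$$
\sum_{j=0}^lx^j\int a_{jl}(\eta)\,\gamma(x)^k\,dM=0\qquad\text{for all }x\in\mathbb R. \tag{A.2}
$$

*Step 1: $m=1$.* For real $z$, the Weierstrass theorem extends (A.1) to continuous $F$. Take $F$ with compact support. Since $|\eta_1|\ge1/B$, the integrand vanishes for $z$ outside a fixed bounded interval. Multiply by $z^l$, integrate over $z\in\mathbb R$, and substitute $x=X(z)$. Fubini's theorem gives

$$
\int F(x)\bigg[\int\gamma(x)^k\Big(\frac{x-\eta_0}{\eta_1}\Big)^l\frac{dM}{|\eta_1|}\bigg]dx=0 .
$$

The bracket is continuous and $F$ is arbitrary, so the bracket is zero. The binomial formula gives (A.2).

*Step 2: $m\ge2$, so that $D=\mathbb C$.* Fix $x\in\mathbb R$. For all sufficiently large $|z|$, uniformly in $\eta$,

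$$
|X(z)/z^m-\eta_m|\le1/(2B),\qquad |x/z^m|\le1/(4B).
$$

Thus $X(z)/z^m$ lies in the set $\{\zeta:1/(2B)\le|\operatorname{Re}\zeta|\le B+1,\ |\operatorname{Im}\zeta|\le1\}$, and $x/z^m$ does not. This set is a union of two disjoint rectangles, so its complement is connected. For each such $z$, polynomial approximation therefore extends (A.1) to $F(\zeta)=1/(\zeta-x)$. Consequently

$$
\int\frac{\gamma(x)^k}{X(z)-x}\,dM=-\int\frac{\gamma(X(z))^k-\gamma(x)^k}{X(z)-x}\,dM .
$$

The right side extends to an entire function of $z$. The left side tends to zero as $|z|\to\infty$. By Liouville's theorem both sides vanish for large $|z|$.

Now expand $(X(z)-x)^{-1}=\sum_{j\ge0}x^jX(z)^{-j-1}$, which converges uniformly. The Laurent series of $X(z)^{-j-1}$ at infinity begins with $\eta_m^{-j-1}z^{-m(j+1)}$. Let $a_{jl}(\eta)$ be its coefficient on $z^{-m(l+1)}$. Then $a_{jl}=0$ for $j>l$ and $a_{ll}=\eta_m^{-l-1}$. Setting the coefficient on $z^{-m(l+1)}$ of the left side to zero gives (A.2).

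*Step 3.* Each integral in (A.2) is a locally uniform limit of Riemann sums, so it belongs to $\mathcal G_k$. Hence $\int\eta_m^{-l}w(\eta)\gamma^k\,dM\in L(\mathcal G_k)$ for every $l\ge0$; for $l=0$ this function is zero. On $\{1/B\le|\eta_m|\le B\}$, the function $1/w$ is a uniform limit of polynomials in $1/\eta_m$. Taking the corresponding linear combinations and passing to the limit proves the lemma. ∎

The next lemma turns a polynomial relation into a perturbation that the data cannot detect.

**Lemma 2.** *Let $p=(p_1,\dots,p_J)'$ be continuous. Let $H_0,\dots,H_d$ be homogeneous polynomials of degree $k\ge1$ on $\mathbb R^J$, and suppose that $f_l:=H_l(p)$ satisfy $\sum_{l=0}^dx^lf_l(x)\equiv0$. Every open ball in $\mathbb R^{m+1}\times\mathbb R^J$ contains the support of a signed measure $M$, with smooth density, such that:*

*(i) for each real $z$, the image of $M$ under $(\eta,\varepsilon)\mapsto(X(z),p(X(z))'\varepsilon)$ is zero;*

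*(ii) $\int(p(x)'\varepsilon)^k\,dM=(-1)^{k+d}k!\,d!\,f_d(x)$ for every $x$.*

*Proof.* Choose smooth functions $\varphi(\eta)$ and $\omega(\varepsilon)$ with integral one, whose product has compact support in the ball. Write $\mathcal DN:=\operatorname{div}(\eta N)$, and set

$$
N_l:=\prod_{i=1}^l(\mathcal D-i)\,\partial_{\eta_0}^{d-l}\varphi,\qquad dM:=\sum_{l=0}^dN_l(\eta)\,[H_l(\partial_\varepsilon)\omega](\varepsilon)\,d\eta\,d\varepsilon .
$$

Fix $z$, and let $\mathcal RN$ be the density of the image of $N(\eta)\,d\eta$ under $\eta\mapsto X(z)$. We have $\partial_{\eta_0}X(z)=1$ and $\eta\cdot\nabla_\eta X(z)=X(z)$. Integration by parts therefore gives $\mathcal R\partial_{\eta_0}=\partial_x\mathcal R$ and $\mathcal R\mathcal D=(x\partial_x+1)\mathcal R$. Since $\prod_{i=0}^{l-1}(x\partial_x-i)=x^l\partial_x^l$,

$$
\mathcal RN_l=x^l\partial_x^d\mathcal R\varphi,\qquad\text{and hence}\qquad\int N_l\,d\eta=(-1)^dd!\,1(l=d).
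$$

For a smooth function $t(x,y)$, put $A(x):=(-1)^k\int\partial_y^kt(x,p(x)'\varepsilon)\,\omega(\varepsilon)\,d\varepsilon$. Integration by parts in $\varepsilon$ gives

$$
\int t\big(X(z),p(X(z))'\varepsilon\big)\,dM=\int A(x)\Big[\sum_lx^lf_l(x)\Big]\partial_x^d\mathcal R\varphi(x)\,dx=0 .
$$

This proves (i). Similarly, $\int(p(x)'\varepsilon)^kH_l(\partial_\varepsilon)\omega\,d\varepsilon=(-1)^kk!\,f_l(x)$. Together with the formula for $\int N_l\,d\eta$, this proves (ii). ∎

### A.2. Proof of Theorem 1

*Sufficiency.* By Lemma 1 with $k=1$, the difference $\mu_P-\mu_{\widetilde P}$ lies in the closure of $L(\mathcal G)$. This gives sufficiency in (a). Under the condition in (b), Lemma 1 shows that $\gamma(x)$ has the same moments under $P$ and $\widetilde P$. Since it is bounded, it has the same distribution.

*Necessity in (a).* Suppose that $\sum_{l\le d}x^lf_l\equiv0$, with $f_l\in\mathcal G$ and $\theta(f_d)\ne0$. Let $p$ be a basis of a finite dimensional subspace of $\mathcal G$ that contains the $f_l$, taking $\mathcal G$ itself if it is finite dimensional. Let $P$ be any structure with $\gamma=p'\varepsilon$ whose law of $(\eta,\varepsilon)$ dominates a positive multiple of Lebesgue measure on a ball.

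Take $M$ from Lemma 2 with $k=1$. By (i), $M$ has total mass zero. For small $s\ne0$, $P+sM$ is therefore a structure with the same bounds and the same observable law as $P$. By (ii), it changes $\theta(\mu)$ by $\pm s\,d!\,\theta(f_d)\neq0$.

*Necessity in (b).* If $\mathcal G$ has a finite basis $p$, each element of $\mathcal G_k$ is a homogeneous polynomial of degree $k$ in $p$. Given a nonzero $f_d\in L(\mathcal G_k)$, the same construction changes $E[\gamma(x)^k]$ wherever $f_d(x)\ne0$. It therefore changes the DSF and QSF. Together with the previous paragraph, this also proves (c).

If $\mathcal G$ is closed under multiplication, then $L(\mathcal G_k)\subset L(\mathcal G)$. Failure of the condition then implies that the ASF is not identified, and so neither are the DSF and QSF. ∎

### A.3. Proof of Corollary 1

Let $D$ be the component of $\{\zeta:e^\zeta\in N\}$ that contains $\mathbb R$. It equals $\mathbb C$ if $N=\mathbb C$. Because $N$ contains a disc around zero, $D$ contains a half-plane $\mathbb H=\{\operatorname{Re}\zeta<a\}$. Let $\mathcal G$ consist of the $f\in\mathcal O$ with $f(\zeta+2\pi i)=f(\zeta)$ on $\mathbb H$. This is a closed algebra, and $\gamma(\zeta)=h(e^\zeta,\varepsilon)$ satisfies Assumption 1(c).

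Suppose that $\sum_lx^lf_l(x)=0$ on $\mathbb R$, with $f_l\in\mathcal G$. The identity extends to $D$. For $\zeta\in\mathbb H$, the polynomial $t\mapsto\sum_lt^lf_l(\zeta)$ then vanishes at $t=\zeta+2\pi ij$ for every integer $j$. So each $f_l$ vanishes on $\mathbb H$, and hence on $D$. Thus $L(\mathcal G_k)\subset L(\mathcal G)=\{0\}$, and Theorem 1 applies. ∎

### A.4. Proof of Theorem 2

(a) Let $\widetilde P$ be observationally equivalent to $P$. With $k=0$, (A.1) shows that the polynomial $z\mapsto E[(\eta_0+\eta_1z)^j]$ is the same under both structures, for every $j$. All moments of the bounded vector $\eta$ therefore agree. So $\eta$ has a common law, with compact support $K$.

Let $z=i/j$, with $j$ a positive integer large enough that $z\in\Omega$. The map $\eta\mapsto X(z)$ is a homeomorphism of $\mathbb R^2$ onto $\mathbb C$. The image of $K$ thus has empty interior and connected complement. By Mergelyan's theorem, every continuous function $a(\eta)$ on $K$ is a uniform limit of polynomials in $X(z)$. Hence (A.1) gives

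$$
\int a(\eta)\,\gamma(\eta_0+i\eta_1/j)^k\,dM=0 .
$$

Using regular conditional distributions, define $\Delta_k(\eta,\zeta):=E_P[\gamma(\zeta)^k\mid\eta]-E_{\widetilde P}[\gamma(\zeta)^k\mid\eta]$. This is holomorphic in $\zeta\in D$. For almost every $\eta$, it vanishes at $\zeta=\eta_0+i\eta_1/j$ for all large $j$. These points are distinct and converge to $\eta_0\in D$, so $\Delta_k(\eta,\cdot)\equiv0$. Averaging over $\eta$ shows that all moments of $\gamma(x)$ agree.

(b) The curve does not meet $\{\eta_1=0\}$. It therefore lies in one open half-plane, together with the region $U$ that it encloses. Let $\omega$ be smooth, with integral one and compact support in the disc. Orient the curve positively, and define on the product of the curve and the disc

$$
dM:=\Big[\partial_{\varepsilon_0}\omega\,\Big(d\eta_0-\frac{\eta_0}{\eta_1}d\eta_1\Big)+\partial_{\varepsilon_1}\omega\,\frac{d\eta_1}{\eta_1}\Big]d\varepsilon .
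$$

This measure has mass zero and a bounded density with respect to arc length times Lebesgue measure. Thus $P+sM$ is a structure for small $s$.

For smooth $t$, put $A(x):=\int\partial_yt(x,\varepsilon_0+\varepsilon_1x)\,\omega\,d\varepsilon$. Since $(X(z)-\eta_0)/\eta_1=z$,

$$
\int t\big(X(z),\varepsilon_0+\varepsilon_1X(z)\big)\,dM=-\oint A(\eta_0+\eta_1z)\,(d\eta_0+z\,d\eta_1)=0,
$$

because the integrand is an exact differential. The observable law is therefore unchanged. By Green's theorem,

$$
\int(\varepsilon_0+\varepsilon_1x)\,dM=\oint\frac{\eta_0}{\eta_1}\,d\eta_1=\iint_U\frac{d\eta}{\eta_1}\ne0 ,
$$

so $\mu(x)$ changes for every $x$. ∎

## Appendix B. Asymptotic Theory

Below, $c$ and $C$ denote positive constants that do not depend on $n$ and, except in Section B.4, do not depend on the structure. For a function $t$ of the observables, $E_{\widetilde P}t$ is its mean under the structure $\widetilde P$ and the true law of $Z$. Let $\widehat F_Z$ be the empirical distribution function of $Z$, and put

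$$
R_n:=\kappa n^{-1/2}+T_n(P)+\sup_z|\widehat F_Z(z)-F_Z(z)| .
$$

### B.1. Proof of Theorem 3

Conditional on $Z_1,\dots,Z_n$, the summands in $T_n(P)$ are independent and centered, with pointwise variance at most $1/4$. The conditional mean of $T_n(P)$ is therefore at most $1/(2\sqrt n)$. Changing one pair $(Y_i,X_i)$ changes $T_n(P)$ by at most $1/n$. By the bounded differences inequality (McDiarmid, 1989), $T_n(P)$ exceeds its conditional mean by more than $s$ with probability at most $e^{-2ns^2}$. This proves (a).

The same bound on the mean, with the Dvoretzky–Kiefer–Wolfowitz inequality, gives $ER_n\le Cn^{-1/2}$.

**Lemma 3.** *For every smooth $t$ on $\mathbb R^2\times[0,1]$ there is $C$ such that $|E_{\widetilde P}t-E_Pt|\le CR_n$ for all $\widetilde P\in\mathcal P_n\cup\{\widehat P\}$.*

*Proof.* Extend and cut off $t$ so that it has compact support in the box, without changing it at attainable values. A finite signed measure $\nu$ with distribution function $H$ then satisfies $\int t\,d\nu=-\int H\,\partial_y\partial_x\partial_zt$.

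Put $\bar t_{\widetilde P}(z):=\int t(\gamma(X(z)),X(z),z)\,d\widetilde P$. The Cauchy–Schwarz and triangle inequalities give

$$
\Big|\int(\bar t_{\widetilde P}-\bar t_P)\,d\widehat F_Z\Big|\le C\{T_n(\widetilde P)+T_n(P)\}\le CR_n .
$$

The derivatives of $\bar t_{\widetilde P}$ are bounded uniformly over $\mathcal P$. By integration by parts, replacing $\widehat F_Z$ with $F_Z$ costs at most $C\sup|\widehat F_Z-F_Z|$. ∎

For (b), fix $\epsilon>0$. The set $\mathcal A:=\{\widetilde P:\operatorname{dist}(\Lambda(\widetilde P),\Lambda(P))\ge\epsilon\}$ is compact. By identification, each of its members differs from $P$ in the mean of some polynomial of the observables, and such means are continuous in $\widetilde P$. Compactness yields finitely many polynomials $t_j$ and a $\delta>0$ with $\max_j|E_{\widetilde P}t_j-E_Pt_j|\ge\delta$ on $\mathcal A$. By Lemma 3, $\mathcal P_n\cup\{\widehat P\}$ is disjoint from $\mathcal A$ with probability tending to one. ∎

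### B.2. Auxiliary Lemmas

Extend $q(\cdot,0)$ and $q(\cdot,1)$ to smooth functions on $\mathbb R$ with derivatives between two positive constants. This extends $\pi$ and $q$. Let $V(x,z)$ solve $q(V,z)=x$; it is smooth on $\mathbb R\times[0,1]$.

Choose an open interval $I\supset[0,1]$ on which $\Sigma(v)$ remains nonsingular. On $I$ we have $\pi_1\ne0$, since otherwise $\Sigma(v)$ would have rank at most one while $\dim(\mathcal G+x\mathcal G)\ge2$. In the next two lemmas, expectations are over $Z$ with $\eta$ fixed.

**Lemma 4** [Observable Distance]. *There is a smooth $\Psi(x,z)$ such that $\Gamma(\eta):=E[\Psi(X(Z),Z)]$ vanishes exactly on $\mathcal C$ and, for $|\eta|\le B$,*

$$
c\operatorname{dist}(\eta,\pi(\mathbb R))^2\le\Gamma(\eta)\le C\operatorname{dist}(\eta,\mathcal C)^2 .
$$

*Proof.* Let $\chi(x,z):=xV(x,z)-\int_0^{V(x,z)}q(s,z)\,ds$. Then $\partial_x\chi=V$ and $\partial_z\chi=-\int_0^V\pi_1(s)\,ds$. Fix $\eta\in\mathbb R^2$, and put $\phi(z):=\chi(X(z),z)$ and $V_z:=V(X(z),z)$. Differentiating twice gives

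$$
\phi''(z)=\frac{(\eta_1-\pi_1(V_z))^2}{\partial_vq(V_z,z)} .
$$

Since $\eta_0-\pi_0(V_z)=-z(\eta_1-\pi_1(V_z))$, we have $\phi''\ge c\operatorname{dist}(\eta,\pi(\mathbb R))^2$ on $[0,1]$. Also $\phi''\equiv0$ if $\eta\in\pi(\mathbb R)$.

Let $w$ be the monic quadratic that is orthogonal to $1$ and $Z$. Because $Z$ has at least three support points, $E[w(Z)^2]>0$ and $w$ has two distinct roots in $(0,1)$. Let $\ell$ be the affine function that agrees with $\phi$ at these roots. The interpolation remainder is $\phi(z)-\ell(z)=w(z)\phi''(\xi_z)/2$ for some $\xi_z\in[0,1]$. Therefore

$$
E[w(Z)\phi(Z)]=\tfrac12E[w(Z)^2\phi''(\xi_Z)]\ge c\operatorname{dist}(\eta,\pi(\mathbb R))^2,
$$

and the left side is zero on $\pi(\mathbb R)$.

Choose a smooth $\beta$ that is zero on $[0,1]$ and positive elsewhere, and set $\Psi:=w(z)\chi(x,z)+\beta(V(x,z))$. The lower bound and the description of the zero set follow. The smooth nonnegative function $\Gamma$ has zero gradient on $\mathcal C$, so Taylor's theorem gives the upper bound. ∎

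For a smooth weight $\psi(x,z)$ and $f\in\mathcal G$, define the bias

$$
\rho_f(\eta):=E[\psi(X(Z),Z)f(X(Z))]-\theta(f).
$$

**Lemma 5** [Orthogonal Weights]. *For any $\theta$, there is a smooth $\psi$ with $|\rho_{p_j}|\le C\Gamma^{1/2}$ on $\{|\eta|\le B\}$ for all $j$. If $\theta$ vanishes on $L_1(\mathcal G)$, there is one with $|\rho_{p_j}|\le C\Gamma$.*

*Proof.* The weights have the form $\psi(x,z)=u(V(x,z),z)$, with $u$ smooth on $I\times[0,1]$. To define them everywhere, multiply $u$ by a cutoff in $v$ that is supported in $I$ and equals one on an open interval $I_0\supset[0,1]$. Functionals act on vectors componentwise.

*Step 1.* Let

$$
u_0(v,z):=p(q(v,z))'\,E[p(q(v,Z))p(q(v,Z))']^{-1}\theta(p).
$$

The inverse exists because $\Sigma(v)$ is nonsingular. With $u=u_0$, each $\rho_f$ vanishes on $\pi(I_0)$.

*Step 2.* Suppose that $\theta$ vanishes on $L_1(\mathcal G)$. Then $\bar\theta(f_0+xf_1):=\theta(f_1)$ is a well defined linear functional on $\mathcal G+x\mathcal G$, because $f_0+xf_1=0$ implies $f_1\in L_1(\mathcal G)$. Write $\dot b$ for the derivative of $b$, and let $u$ solve

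$$
\partial_vu(v,z)=\partial_vq(v,z)\;b(q(v,z))'\,\Sigma(v)^{-1}\big\{\bar\theta(b)-E[u(v,Z)\dot b(q(v,Z))]\big\},\qquad u(0,\cdot)=u_0(0,\cdot).
$$

For each $r$, this is a linear differential equation in the Banach space $C^r[0,1]$, with coefficients that are smooth in $v$. It therefore has a unique solution on all of $I$, and the solution is smooth in $(v,z)$.

Take $\eta=\pi(v)$ with $v\in I_0$. Since $\partial_x\psi=\partial_vu/\partial_vq$, the equation implies

$$
E[\partial_x(\psi f)(X(Z),Z)]=\bar\theta(f)\qquad\text{for all }f\in\mathcal G+x\mathcal G .
$$

For $f\in\mathcal G$, apply this to $f$ and to $xf$, using $x\,\partial_x(\psi f)=\partial_x(\psi xf)-\psi f$. At $\eta=\pi(v)$ this gives

$$
\partial_{\eta_0}\rho_f=0,\qquad \eta\cdot\nabla\rho_f=\theta(f)-E[\psi f]=-\rho_f .
$$

Hence $\pi_1\partial_{\eta_1}\rho_f=-\rho_f$, and $\pi_1(v)\rho_f(\pi(v))$ has zero derivative in $v$. It vanishes at $v=0$ by the initial condition. Since $\pi_1\ne0$, both $\rho_f$ and $\nabla\rho_f$ vanish on $\pi(I_0)$.

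*Step 3.* The derivative of $\pi_0$ is bounded away from zero. For $\eta$ in a small open neighborhood of $\mathcal C$, the nearest points of $\pi(\mathbb R)$ therefore lie in $\pi(I_0)$. On that neighborhood, Taylor's theorem bounds $|\rho_f|$ by $C\operatorname{dist}(\eta,\pi(\mathbb R))$ in Step 1, and by $C\operatorname{dist}(\eta,\pi(\mathbb R))^2$ in Step 2. Lemma 4 gives the claims there. On the rest of $\{|\eta|\le B\}$, $\rho_f$ is bounded and $\Gamma$ is bounded away from zero. ∎

### B.3. Proof of Theorem 4(a) and (b)

For every $\widetilde P\in\mathcal P$, independence of $Z$ gives

$$
E_{\widetilde P}[Y\psi(X,Z)]-\theta(\mu_{\widetilde P})=\sum_jE_{\widetilde P}[\varepsilon_j\rho_{p_j}(\eta)],\qquad E_{\widetilde P}[\Gamma(\eta)]=E_{\widetilde P}[\Psi(X,Z)].
$$

For $\widetilde P\in\mathcal P_n\cup\{\widehat P,P\}$, Lemmas 3 and 4 yield $E_{\widetilde P}\Gamma\le C\{R_n+\sigma^2(P)\}$. Lemma 3 also yields $|E_{\widetilde P}[Y\psi]-E_P[Y\psi]|\le CR_n$.

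Since $|\varepsilon|\le B$, the second weight in Lemma 5 gives $W_n\le C\{R_n+\sigma^2(P)\}$. The first weight and Jensen's inequality give $W_n\le C\{R_n+R_n^{1/2}+\sigma(P)\}$. Taking expectations proves (a) and (b). ∎

### B.4. Proof of Theorem 4(c)

*Step 1: the alternative.* Choose $f\in L_1(\mathcal G)$ with $\theta(f)\ne0$. Write $f=p'e_1$ and $xf=p'e_2$, and let $\nabla_1$ and $\nabla_2$ be the derivatives in $\varepsilon$ along $e_1$ and $e_2$. Let $r(v,\varepsilon)$ be the density in the statement. Let $\varphi$ be smooth, with integral one and compact support in the given open set.

Define $P_s$ in two stages. First add $-s\nabla_1\varphi$ to the density of $(V,\varepsilon)$. Then set

$$
\eta=\pi(V)+\frac sr\big\{\nabla_2\varphi\cdot(1,0)'-\nabla_1\varphi\cdot\pi(V)\big\},
$$

where the second term is zero off the support of $\varphi$. For small $s$, $P_s\in\mathcal P$. The mean of $\varepsilon$ moves by $se_1$, so $\theta(\mu)$ moves by $s\theta(f)$.

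*Step 2: the observable law changes only at second order.* Given $Z=z$,

$$
X=q(V,z)+s\{\nabla_2\varphi-q(V,z)\nabla_1\varphi\}/r .
$$

For small $s$ this is increasing in $V$, and it equals $q(V,z)$ off the support of $\varphi$. Hence the law $\nu_s$ of $(X,\varepsilon)$ given $Z=z$ differs from $\nu_0$ only on a compact set. There its density is smooth in all arguments and bounded away from zero, uniformly in $z$ and small $s$.

Let $\dot\nu$ be the derivative of $\nu_s$ at $s=0$. For small $s$, $\nu_0+s\dot\nu$ is a probability measure, and the density of $\nu_s-\nu_0-s\dot\nu$ is uniformly $O(s^2)$. The $\chi^2$ divergence of $\nu_s$ from $\nu_0+s\dot\nu$ is therefore $O(s^4)$, uniformly in $z$.

Now let $A(x,\varepsilon):=t(x,p(x)'\varepsilon)$ for a smooth $t$. Then $\nabla_2A=x\nabla_1A$, and differentiating in $x$ gives $\nabla_2\partial_xA=x\nabla_1\partial_xA+\nabla_1A$. Evaluating at $x=q(v,z)$ and integrating by parts in $\varepsilon$,

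$$
\begin{aligned}
\int A\,d\dot\nu&=\int\big\{(\nabla_2\varphi-x\nabla_1\varphi)\,\partial_xA-A\,\nabla_1\varphi\big\}\,dv\,d\varepsilon\\
&=-\int\varphi\,\big\{\nabla_2\partial_xA-x\nabla_1\partial_xA-\nabla_1A\big\}\,dv\,d\varepsilon=0 .
\end{aligned}
$$

So $\nu_0+s\dot\nu$ and $\nu_0$ induce the same law of $(X,Y)$. The $\chi^2$ divergence cannot increase under a measurable map. It is therefore $O(s^4)$ between the observable laws of $P_s$ and $P$.

*Step 3: conclusion.* Take $s=an^{-1/4}$, with $a>0$ small enough that the total variation distance between the two samples is at most $(1-2\alpha)/2$. Under $P$, an interval with coverage $1-\alpha$ over $\mathcal P$ then contains both $\theta(\mu_P)$ and $\theta(\mu_{P_s})$ with probability at least $(1-2\alpha)/2$. Its expected length is at least $(1-2\alpha)\,a\,|\theta(f)|\,n^{-1/4}/2$. ∎
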